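# A Short Proof of the Stationary State of Cumulative Step Length Adaptation on the Noisy Parabolic Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using a mean value calculation, Arnold and Beyer found that the $(\mu/\mu,\lambda)$-ES with cumulative step length adaptation tracks the noisy parabolic ridge at unit standardised distance, and they obtained its mutation strength and progress rate. This paper gives a simpler derivation, which is also a proof for the stochastic algorithm. Following the inner product of the search path with the gradient reduces the problem to two linear equations. The setting is the original one: the population sizes are fixed, the dimension $N$ tends to infinity, and the cumulation and damping parameters are $1/\sqrt N$ and $\sqrt N$. The noise is Gaussian, and its strength may be any locally Lipschitz function of the distance from the ridge axis. Stationarity refers to runs of any fixed multiple of $N$ steps that begin with a search path of squared length $N$.

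**Keywords:** Evolution strategies, cumulative step length adaptation, ridge functions, noise, stationary state

## 1. Introduction

Evolution strategies optimise functions $f:\mathbb R^N\to\mathbb R$ by sampling around a search point and moving toward the best samples. Cumulative step length adaptation [11] controls the sampling radius with a fading record of past steps, called the search path. Ridge functions are a standard test of this mechanism, as the strategy must advance along an axis while staying close to it.

Oyman and Beyer [12] treat the parabolic ridge with fixed mutation strength. Arnold and Beyer [3] add noise and step length adaptation, using a method that they had applied to the sphere [2]. Their main result is that for $N\to\infty$ the stationary state satisfies

$$\rho=1,\qquad \sigma^*=\sqrt{\frac{1-\sigma_\epsilon^{*2}}{2}},\qquad \varphi^*=\frac{1-\sigma_\epsilon^{*2}}{2}.$$

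Here $\rho$ is the standardised distance from the axis, and $\sigma^*$, $\sigma_\epsilon^*<1$, and $\varphi^*$ are the normalised mutation strength, noise strength, and progress rate. The derivation uses results on concomitants of order statistics and on the sphere, splits vectors into three components in a moving frame, solves three recursions for the search path, and ends with a quartic equation. Fluctuations are assumed to vanish, and random variables are replaced by their means.

Arnold [1] and Arnold and MacLeod [4] extend the analysis to other ridges and other adaptation rules, and the moving frame remains in use in recent work on the sphere [10]. Rigorous analyses in fixed dimension include that of Chotard, Auger, and Hansen [6] for linear functions and that of Gissler [8] near local minima, the latter without cumulation. No simpler derivation of the formulas above appears to have been published.

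This paper replaces the moving frame with the gradient. In outline, the argument is as follows. The mean progress vector is a multiple $\kappa\nabla f$ of the gradient. With $h$ denoting a rescaled mutation strength, the distance from the axis is stationary if $\kappa\rho^2=h$. The mutation strength is stationary if the search path is on average orthogonal to the gradient. The inner product of those two vectors is a moving average of the slope of $f$ at the end of each step, and that slope has mean $\kappa(1+\rho^2)-2h$. Thus

$$\kappa\rho^2=h,\qquad \kappa(1+\rho^2)=2h,$$

so that $\kappa=h$ and $\rho=1$. All three formulas follow.

Several ingredients are known. The view of cumulative adaptation as making consecutive steps perpendicular goes back to its design and is examined in [5]. Splitting Gaussian mutations along the direction of selection is standard, see [6], and comparing rankings with those of a Taylor model also occurs in [8]. The error estimates follow the usual pattern for differential equation limits and averaging [7, 9]. The contribution here is the scalar recursion for the product of path and gradient, and the proof built on it. No result from the papers above is assumed.

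The remainder is organised as follows. Section 2 describes the strategy and the ridge and defines stationarity. Section 3 computes the expected progress vector and the drift of the distance from the axis. Section 4 treats the search path and proves the theorem. Section 5 discusses its scope.

## 2. Preliminaries

This section fixes the algorithm, the objective function, and the meaning of the limit $N\to\infty$. The algorithm and the objective function are those of [3].

### 2.1. The $(\mu/\mu,\lambda)$-ES

Let $1\le\mu<\lambda$ be fixed, and let $c=1/\sqrt N$ and $D=\sqrt N$. The state at time $t$ consists of a search point $\mathbf x_t$, a search path $\mathbf s_t$, and a mutation strength $\sigma_t>0$. An iteration has three steps.

1. Draw independent standard normal vectors $\mathbf z^{(1)},\dots,\mathbf z^{(\lambda)}\in\mathbb R^N$.
2. Observe the values $f(\mathbf x_t+\sigma_t\mathbf z^{(i)})+\sigma_\epsilon\epsilon^{(i)}$, where the $\epsilon^{(i)}$ are further independent standard normal variables. The progress vector $\mathbf z_t$ is the mean of the $\mu$ vectors $\mathbf z^{(i)}$ with the largest observed values.
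3. Set

$$\mathbf x_{t+1}=\mathbf x_t+\sigma_t\mathbf z_t,\tag{1}$$

$$\mathbf s_{t+1}=(1-c)\mathbf s_t+\sqrt{\mu c(2-c)}\,\mathbf z_t,\tag{2}$$

$$\sigma_{t+1}=\sigma_t\exp\left(\frac{\|\mathbf s_{t+1}\|^2-N}{2DN}\right).\tag{3}$$

Expectation given the history up to time $t$ is written $\mathrm E_t$. The progress coefficient $c_{\mu/\mu,\lambda}>0$ is the expected mean of the $\mu$ largest of $\lambda$ independent standard normal variables.

### 2.2. The Noisy Parabolic Ridge

Let $\mathbf e_1$ be the first unit vector, and write $\mathbf v^\perp$ for $\mathbf v$ with its first coordinate set to zero. For fixed $d>0$, the ridge and its gradient are

$$f(\mathbf x)=x_1-\frac dN\|\mathbf x^\perp\|^2,\qquad \mathbf g=\nabla f(\mathbf x)=\mathbf e_1-\frac{2d}N\mathbf x^\perp .$$

The standardised distance from the axis is $\rho=2d\|\mathbf x^\perp\|/N$. Hence

$$\|\mathbf g^\perp\|=\rho,\qquad \|\mathbf g\|^2=1+\rho^2,\qquad \mathbf g_{t+1}=\mathbf g_t-\frac{2d\sigma_t}{N}\mathbf z_t^\perp.\tag{4}$$

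The noise strength $\sigma_\epsilon=\sigma_\epsilon(\rho)\ge0$ is a fixed, locally Lipschitz function, evaluated at the search point. This includes the cases $\sigma_\epsilon=\zeta\rho^k$ with $k=0,2,3$ considered in [3]. The progress rate is $\varphi_t=\sigma_t\mathrm E_t[\mathbf e_1\cdot\mathbf z_t]$, and the normalised quantities are

$$\sigma^*=\frac{\sigma d}{\mu c_{\mu/\mu,\lambda}},\qquad \sigma_\epsilon^*=\frac{\sigma_\epsilon d}{\mu c_{\mu/\mu,\lambda}},\qquad \varphi^*=\frac{\varphi d}{\mu c_{\mu/\mu,\lambda}^2}.$$

Two positive functions of $(\rho,\sigma)$ are used throughout:

$$h=\frac{d\sigma}{\mu},\qquad \kappa=\frac{c_{\mu/\mu,\lambda}\,\sigma}{\sqrt{\sigma^2(1+\rho^2)+\sigma_\epsilon^2}}=\frac{h}{\sqrt{\sigma^{*2}(1+\rho^2)+\sigma_\epsilon^{*2}}}.\tag{5}$$

### 2.3. Stationary States

Fix $\rho,\sigma>0$. For each $N$, start the strategy with $\rho_0=\rho$, $\sigma_0=\sigma$, and any path with $\|\mathbf s_0\|^2=N$, the value at which Eq. (3) is neutral. The pair $(\rho,\sigma)$ is called *stationary* if for every $T>0$

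$$\max_{t\le TN}\big(|\rho_t-\rho|+|\sigma_t-\sigma|\big)\to0\quad\text{in probability as }N\to\infty.$$

This is a precise form of the requirement in [3] that the state be constant up to vanishing fluctuations. It will be seen that $N$ steps is the time scale on which all other pairs move.

## 3. The $(\mu/\mu,\lambda)$-ES on the Noisy Parabolic Ridge

This section shows that the progress vector can be replaced by $\kappa\mathbf g$ in time averages. Fix $T>0$ and a compact neighbourhood $K\subset(0,\infty)^2$ of $(\rho_0,\sigma_0)$. Implied constants may depend on $T$, $K$, and the fixed parameters, but not on $N$ or $t$.

### 3.1. Expected Progress Vector

LEMMA 1. *Let $\mathbf z$ be the progress vector generated from a state with $(\rho,\sigma)\in K$. Uniformly in the state, in $N$, and in unit vectors $\mathbf v$, the variables $\mathbf v\cdot\mathbf z$ and $c(\mu\|\mathbf z\|^2-N)$ have bounded moments of every order, and*

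$$\mathrm E[\mathbf v\cdot\mathbf z]=\kappa\,\mathbf v\cdot\mathbf g+O(N^{-3/8}),\qquad \mathrm E\big[c(\mu\|\mathbf z\|^2-N)\big]=O(N^{-3/8}).$$

*Proof.* Let $X$ be either variable. If a fixed set of $\mu$ offspring is selected, then $X$ is normal with mean zero and variance $1/\mu$, or it is distributed as $(\chi_N^2-N)/\sqrt N$. Both laws have bounded moments. As there are only $\binom\lambda\mu$ such sets, the moments are bounded under every selection rule.

Up to a common constant, the observed values are $L_i-\delta_i$, where

$$L_i=\sigma\mathbf g\cdot\mathbf z^{(i)}+\sigma_\epsilon\epsilon^{(i)},\qquad \delta_i=\frac{d\sigma^2}{N}\big(\|\mathbf z^{(i)\perp}\|^2-(N-1)\big).$$

The ranking agrees with that of the $L_i$ unless $|L_i-L_j|\le|\delta_i-\delta_j|$ for some $i\ne j$. Condition on everything except the first coordinates of the $\mathbf z^{(i)}$. Then the $\delta_i$ are fixed and $L_i-L_j$ is normal with variance $2\sigma^2$. The rankings therefore differ with probability $O(\mathrm E|\delta_1|)=O(N^{-1/2})$. By Hölder's inequality and the bound on fourth moments, ranking by the $L_i$ changes $\mathrm E[X]$ by $O(N^{-3/8})$.

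Ranking by the $L_i$ uses only the components of the standard normal vectors $(\mathbf z^{(i)},\epsilon^{(i)})\in\mathbb R^{N+1}$ along the unit vector $\mathbf u$ parallel to $(\sigma\mathbf g,\sigma_\epsilon)$. The orthogonal components are independent of these. The mean of the selected vectors is thus distributed as

$$\mathbf W+(\xi-\mathbf u\cdot\mathbf W)\,\mathbf u,$$

where $\sqrt\mu\,\mathbf W$ is standard normal and $\xi$ is an independent mean of the $\mu$ largest of $\lambda$ standard normal variables. The coefficient of $\mathbf u$ has mean $c_{\mu/\mu,\lambda}$ and bounded variance. Taking the first $N$ coordinates gives $\mathrm E[\mathbf z]=\kappa\mathbf g$ and $\mu\mathrm E\|\mathbf z\|^2=N+O(1)$ for this ranking. ∎

For $\sigma_\epsilon=\zeta\rho^k$ with $k=0,2,3$, the noise strength may equally be evaluated at the offspring. This adds to $\delta_i$ a term that does not involve first coordinates and has mean absolute value $O(N^{-1/2})$, so the proof is unchanged.

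### 3.2. Distance from the Ridge Axis

Let $\tau$ be the first time $t$ at which $t\ge TN$, or $(\rho_t,\sigma_t)\notin K$, or $\|\mathbf s_t\|^2>2N$. Write $A_t\simeq B_t$ if the two sequences have the same time averages, in the sense that

$$\max_{n\le\tau}\Big|\frac1N\sum_{t<n}(A_t-B_t)\Big|\to0\quad\text{in probability.}$$

This holds in particular if $\max_{t<\tau}|A_t-B_t|\to0$ in probability.

LEMMA 2. *Let $\mathbf v_t$ be determined by the history up to time $t$, with $\|\mathbf v_t\|=O(N^{1/4})$ for $t<\tau$. Then*

$$\mathbf v_t\cdot\mathbf z_t\simeq\kappa_t\,\mathbf v_t\cdot\mathbf g_t,\qquad c(\mu\|\mathbf z_t\|^2-N)\simeq0.$$

*Moreover, with probability tending to one, for all $t<\tau$*

$$|\mathbf v_t\cdot\mathbf z_t|\le N^{1/20}\|\mathbf v_t\|,\qquad c\,\big|\mu\|\mathbf z_t\|^2-N\big|\le N^{1/20}.\tag{6}$$

*Proof.* Let $A_t$ be the left hand side of either relation. By Lemma 1, for $t<\tau$ its conditional mean is within $O(N^{-1/8})$ of the right hand side, and its conditional variance is $O(N^{1/2})$. The martingale $N^{-1}\sum_{t<\min(n,\tau)}(A_t-\mathrm E_tA_t)$ thus has variance $O(N^{-1/2})$, and Doob's maximal inequality gives both relations. By Markov's inequality for the 40th moment, each bound in Eq. (6) fails at a given time with probability $O(N^{-2})$. There are $O(N)$ times. ∎

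Eq. (6) with $\mathbf v_t=\mathbf e_1$ gives $\|\mathbf z_t^\perp\|^2/N=1/\mu+o(1)$ uniformly for $t<\tau$. From Eq. (4) and Lemma 2 with $\mathbf v_t=\sigma_t\mathbf g_t^\perp$, it follows that

$$N(\rho_{t+1}^2-\rho_t^2)=-4d\sigma_t\,\mathbf g_t^\perp\cdot\mathbf z_t+\frac{4d^2\sigma_t^2}{N}\|\mathbf z_t^\perp\|^2\simeq4\mu h_t\,(h_t-\kappa_t\rho_t^2).\tag{7}$$

## 4. Cumulative Step Length Adaptation

This section obtains the counterpart of Eq. (7) for the mutation strength and then finds the stationary states.

### 4.1. Accumulated Search Path

Rescale the path as $\mathbf p_t=\sqrt{c/(\mu(2-c))}\,\mathbf s_t$. Then $\mathbf p_{t+1}=(1-c)\mathbf p_t+c\,\mathbf z_t$, and $\|\mathbf p_t\|=O(N^{1/4})$ for $t<\tau$. Only two scalars are needed:

$$q_t=\frac c2\big(\|\mathbf s_t\|^2-N\big),\qquad b_t=\mathbf p_t\cdot\mathbf g_t.$$

Eq. (3) reads $N\ln(\sigma_{t+1}/\sigma_t)=q_{t+1}$. Both scalars are exponential moving averages. With $\gamma=c(2-c)$, squaring Eq. (2) gives

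$$q_{t+1}=(1-\gamma)q_t+\gamma r_t,\qquad r_t=\mu(1-c)\,\mathbf p_t\cdot\mathbf z_t+\frac c2\big(\mu\|\mathbf z_t\|^2-N\big).\tag{8}$$

Multiplying the recursions for $\mathbf p_t$ and $\mathbf g_t$ gives

$$b_{t+1}=(1-c)b_t+c\,w_t,\qquad w_t=\mathbf g_t\cdot\mathbf z_t-\frac{2d\sigma_t}{N}\|\mathbf z_t^\perp\|^2-2d\sigma_tc(1-c)\,\mathbf p_t^\perp\cdot\mathbf z_t.\tag{9}$$

The first two terms of $w_t$ add up to $\mathbf g_{t+1}\cdot\mathbf z_t$, the slope of $f$ at the end of the step. The next lemma rests on the fact that a moving average has the same time averages as its input.

LEMMA 3. *With probability tending to one, $\|\mathbf s_\tau\|^2\le2N$. Furthermore,*

$$N\ln(\sigma_{t+1}/\sigma_t)\simeq\mu\kappa_t\big(\kappa_t(1+\rho_t^2)-2h_t\big).\tag{10}$$

*Proof.* It suffices to work on the event that Eq. (6) holds for $\mathbf v_t=\mathbf e_1,\mathbf g_t,\mathbf g_t^\perp,\mathbf p_t,\mathbf p_t^\perp$. On that event, for $t<\tau$,

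$$r_t=O(N^{3/10}),\qquad w_t=\mathbf g_t\cdot\mathbf z_t-2h_t+o(1)=O(N^{1/20}).\tag{11}$$

As $q_0=0$, Eq. (8) gives $q_t=O(N^{3/10})$ for all $t\le\tau$. In particular, $\|\mathbf s_\tau\|^2=N+O(N^{4/5})$, which proves the first claim. For $n\le\tau$, Eq. (8) telescopes to

$$\frac1N\sum_{t<n}(r_t-q_{t+1})=\frac{1-\gamma}{\gamma N}\,q_n=O(N^{-1/5}).$$

Thus $q_{t+1}\simeq r_t$.

The same is done for $b_t$, with weights $\kappa_t$. As $b_0=O(N^{1/4})$, Eqs. (9) and (11) give $|b_t|\le(1-c)^t|b_0|+O(N^{1/20})$ for $t\le\tau$. Hence $b_t=O(N^{1/4})$ and $\sum_{t<\tau}|b_t|=O(N^{21/20})$. By the equality in Eq. (7) and the bound on $q_t$, both $\rho_t^2$ and $\ln\sigma_t$ change by $O(N^{-7/10})$ per step. So does $\kappa_t$ for $t<\tau$, as $\kappa$ is Lipschitz on $K$. Since $w_t-b_t=(b_{t+1}-b_t)/c$, summation by parts yields, for $1\le n\le\tau$,

$$\frac1N\sum_{t<n}\kappa_t(w_t-b_t)=c\Big(\kappa_{n-1}b_n-\kappa_0b_0-\sum_{0<t<n}(\kappa_t-\kappa_{t-1})b_t\Big)=O(N^{-3/20}).$$

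Thus $\kappa_tb_t\simeq\kappa_tw_t$. Altogether,

$$q_{t+1}\simeq r_t\simeq\mu(1-c)\kappa_tb_t\simeq\mu(1-c)\kappa_tw_t\simeq\mu\kappa_t\big(\kappa_t\|\mathbf g_t\|^2-2h_t\big).$$

The second step is Lemma 2 with $\mathbf v_t=\mathbf p_t$. The last uses Eq. (11), Lemma 2 with $\mathbf v_t=\kappa_t\mathbf g_t$, and $c\to0$. ∎

### 4.2. Mutation Strength and Progress Rate

THEOREM. *In the setting of Section 2, let $\sigma_\epsilon^*$ be the normalised noise strength at $\rho=1$. If $\sigma_\epsilon^*\ge1$, then no pair $(\rho,\sigma)\in(0,\infty)^2$ is stationary. If $\sigma_\epsilon^*<1$, then exactly one is, namely*

$$\rho=1,\qquad \sigma^*=\sqrt{\frac{1-\sigma_\epsilon^{*2}}{2}}.$$

*For runs started from that pair and every $T>0$, the normalised progress rate $\varphi_t^*$ converges in probability, uniformly for $t\le TN$, to*

$$\varphi^*=\frac{1-\sigma_\epsilon^{*2}}{2}.$$

*Proof.* Let $Y_t=(\rho_t^2,\ln\sigma_t)$ and

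$$F(Y)=\mu\Big(4h\,(h-\kappa\rho^2),\ \ \kappa\big(\kappa(1+\rho^2)-2h\big)\Big).$$

Eqs. (7) and (10) state that

$$\eta_N=\max_{n\le\tau}\Big\|Y_n-Y_0-\frac1N\sum_{t<n}F(Y_t)\Big\|\to0\quad\text{in probability.}\tag{12}$$

By Lemma 3, with probability tending to one it is not the length of the path that stops the run.

If the initial pair is stationary, take $T=1$. Then $\tau=N$ with probability tending to one, and Eq. (12) with $n=N$ forces $F(Y_0)=0$. Conversely, let $F(Y_0)=0$, and let $\Lambda$ be a Lipschitz constant of $F$ over $K$. For $n\le\tau$,

$$\|Y_n-Y_0\|\le\eta_N+\frac\Lambda N\sum_{t<n}\|Y_t-Y_0\|,$$

and by induction $\|Y_n-Y_0\|\le\eta_N(1+\Lambda/N)^n\le\eta_N\mathrm e^{\Lambda(T+1)}$. With probability tending to one the run therefore stays in $K$, so that $\tau\ge TN$, and the pair is stationary.

The stationary pairs are thus the zeros of $F$, that is, the solutions of

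$$\kappa\rho^2=h,\qquad \kappa+\kappa\rho^2=2h.$$

These equations are equivalent to $\kappa=h$ and $\rho=1$. By Eq. (5), that means $\rho=1$ and $2\sigma^{*2}+\sigma_\epsilon^{*2}=1$, which has a positive solution $\sigma^*$ exactly if $\sigma_\epsilon^*<1$. Finally, Lemma 1 with $\mathbf v=\mathbf e_1$ gives $\varphi_t=\sigma_t\kappa_t+O(N^{-3/8})$. This tends to $\sigma h=d\sigma^2/\mu$, and so $\varphi^*=\sigma^{*2}$. ∎

The two accompanying observations in [3] follow as well. First, where the distance is in balance, so that $\kappa\rho^2=h$, the second component of $F$ equals $\mu\kappa^2(1-\rho^2)$. The mutation strength then drifts down if $\rho>1$ and up if $\rho<1$.

Second, if $\sigma$ is held fixed, the path plays no role and the same proof applies with Eq. (7) alone. Stationarity is then equivalent to $\kappa\rho^2=h$, that is, to

$$\rho^4=\sigma^{*2}(1+\rho^2)+\sigma_\epsilon^{*2}(\rho),$$

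and the progress rate is $\varphi^*=\sigma^{*2}/\rho^2$. Without noise this equals $\rho^2/(1+\rho^2)$, which increases to $1$ as $\sigma^*\to\infty$. Cumulative step length adaptation attains half of that supremum.

## 5. Conclusions and Outlook

The stationary state found by Arnold and Beyer has been obtained from one Gaussian projection, two scalar moving averages, and two linear equations. Eqs. (7) to (10) replace their mean value calculation. The error estimates show in addition that the fluctuations do vanish over any fixed multiple of $N$ steps.

Like the calculation in [3], the theorem identifies the stationary state and does not assert that other states are attracted to it. This distinction matters. For $\sigma_\epsilon^*=\zeta^*\rho^k$ with $\zeta^*<1$, the Jacobian of $F$ at its zero is $\mu h^2$ times

$$\begin{pmatrix}2\sigma^{*2}+2k\zeta^{*2}-4&8\sigma^{*2}\\ 1-\sigma^{*2}-k\zeta^{*2}&-4\sigma^{*2}\end{pmatrix}.$$

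This matrix has determinant $8\sigma^{*2}$ and trace $(2k+1)\zeta^{*2}-5$. The zero of $F$ is therefore linearly stable for uniform and quadratic noise, but unstable for cubic noise with $\zeta^{*2}>5/7$. The behaviour for $t\to\infty$ at fixed $N$, and populations that grow with $N$, are not covered here and remain to be studied by this method.
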